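# LEARNING TO CONTROL MEAN-SQUARE STABILIZABLE LIPSCHITZ SYSTEMS FROM A SINGLE TRAJECTORY

Claude

*Autonomous unpublished manuscript*

A randomized variant of Q-learning is analyzed for an unknown stochastic system whose states and actions range over whole Euclidean spaces. The system is Lipschitz and stabilizable in mean square, its transitions satisfy a moment bound of some order greater than two, and its continuous cost grows quadratically. The noise may be multiplicative, and no stabilizing control is given. Almost surely, the long-run average cost incurred while learning is at most the supremum over initial states of the optimal average cost. It is therefore optimal whenever that cost is independent of the initial state. A transition density locally bounded away from zero ensures this, and the same trajectory then yields almost sure, locally uniform convergence to the discounted Q-function. No controller can give the average cost guarantee with second moments only, without randomization, or in expectation. The positive results are asymptotic.

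## 1. INTRODUCTION

Q-learning [20] estimates the solution of a dynamic programming equation from observed transitions, without identifying a model. Following Baker [2], Borkar [3] studied it for compact state and action spaces, spreading each observation over its neighbors by a kernel of shrinking width. He assumed that every Markov control is ergodic and that the control generating the data is *fair*, meaning that it samples all regions at comparable rates. His concluding remarks ask for the removal of compactness. They also suggest combining nonlocal updates with updates made sparsely in time.

Without compactness, the assumptions on the data become the main difficulty. A wrong action may multiply the state by a constant factor and carry it to a region about which nothing has been learned, where the same thing happens again. The learner has to produce the recurrence that it needs in order to learn. Ayesta, Foss, Jonckheere, and Puricelli [1] show that ordinary Q-learning can fail to do so on an infinite state space. Convergence theorems for general spaces, such as those of Kara, Saldi, and Yüksel [9] and Wang [19], assume that the sampling process is ergodic. Shah, Xie, and Xu [16] obtain stability for systems with bounded increments by calling a simulator at every step.

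For linear systems with quadratic cost, adaptive controllers that attain the optimal average cost are classical; see Campi and Kumar [5]. Nonlinear results use prior information. Muehlebach, He, and Jordan [14] obtain regret bounds from a class of candidate models and persistent excitation. Sukhija et al. [17] use a known kernel space and conditions under which every policy in their class is ergodic. There is also a well-known obstruction. Xie and Guo [22] showed that a nonrandom feedback law can stabilize all scalar systems $x_{n+1}=F(x_n)+u_n+w_{n+1}$, with bounded disturbances and $F$ of generalized Lipschitz norm at most $L$, if and only if $L<3/2+\sqrt2$. Liu [12] studies the vector case.

We show that, for a randomized learner judged almost surely, stabilizability can replace this prior information. One algorithm, which knows only the dimensions, serves every system satisfying the Lipschitz, moment, cost, and stabilizability conditions (A1)–(A3) below.

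* Its average cost is at most the supremum over initial states of the optimal average cost. No mixing or excitation is needed (Theorem 5.1).
* If there is also a transition density locally bounded away from zero, its average cost converges to the optimum. Its trajectory then gives locally uniform convergence to the optimal Q-function for any discount factor (Theorem 5.2). For this class of systems and this version of the algorithm, that answers the first question of [3], with no hypothesis of ergodicity or fairness.
* The first assertion fails for every controller if the moment order is lowered to two, if randomization is forbidden, or if the cost is measured in expectation (Theorem 7.1).

Multiplicative noise is a substantial part of the problem. Even an optimal control may then let the state cross any prescribed range of scales, and may leave it with barely more than two moments. The learner must get the frequency of large excursions right, since keeping the state bounded is not possible.

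Several ingredients are borrowed. Optimistic initial values and sums of temporal differences go back to Koenig and Simmons [10]. Discounted optimistic Q-learning is used for average rewards by Wei et al. [21] and Dong, Van Roy, and Zhou [6]. Trying controllers until one survives a test is an old idea in adaptive control (Mårtensson [13]; see also Ryabko and Hutter [15] for countable classes of environments). Options are due to Sutton, Precup, and Singh [18]. The use of a finite-horizon value as a Lyapunov function follows Grimm et al. [7]. Section 6 was suggested by the recurrence of one-dimensional excited random walks (Zerner [23]), with the logarithm of the size of the state as the one dimension.

Section 2 gives the assumptions and the algorithm. Section 3 identifies the best cost available to a controller that knows the system, and Section 4 constructs comparison functions. Section 5 proves the convergence theorems, granting a stability estimate that is proved in Section 6. Section 7 contains the impossibility results and Section 8 some remarks.

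## 2. THE LEARNING ALGORITHM

Consider the system

$$X_{n+1}=f(X_n,Z_n,\xi_{n+1}),\qquad X_n\in R^d,\quad Z_n\in R^r,$$

where $f$ is measurable, $\{\xi_n\}$ are i.i.d., and $X_0$ is any given point. Controls are nonanticipative and may be randomized. The learner observes the states and the costs $k(X_n,Z_n)$. Write $z=(x,u)$, and let $\|\cdot\|_q$ be the $L^q$ norm of a random variable. Let $J_n(x)$ be the least expected cost of $n$ steps from $x$ when the system is known. Except in Section 7, we assume the following.

**(A1)** For some $p>2$ and all $z,z'$,
$$\|f(z,\xi_1)-f(z',\xi_1)\|_2\le C|z-z'|,\qquad \|f(z,\xi_1)\|_p\le C(1+|z|).$$

**(A2)** The cost $k$ is continuous, and $c_0(1+|z|^2)\le k(z)\le c_1(1+|z|^2)$ with $c_0>0$.

**(A3)** $J_n(x)\le C(n+|x|^2)$ for all $n\ge1$ and all $x$.

A cost such as $|x|^2+|u|^2$ satisfies (A2) after the addition of 1. Condition (A3) is our notion of mean-square stabilizability. It holds if from each $x$ some control achieves $E(|X_n|^2+|Z_n|^2)\le C(1+\gamma^n|x|^2)$, with fixed $C$ and $\gamma<1$. The next condition is used only where stated.

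**(A4)** $f(z,\xi_1)$ has a density $\varphi(z,y)$ that is bounded away from zero on compact sets of $(z,y)$.

Define the optimal average cost and its extreme values, which are finite by (A3):

$$\rho(x)=\liminf_{n\to\infty}J_n(x)/n,\qquad \rho_*=\inf_x\rho(x),\qquad \rho^*=\sup_x\rho(x).$$

The algorithm runs in stages $j=1,2,\dots$. Its memory is cleared at the start of each stage, but the system is never reset. The parameters of stage $j$ are

$$\ell=\lceil\log\log(j+16)\rceil,\quad K=\ell^{d+3},\quad \theta=1+\frac1\ell,\quad a=\min(1,j^42^{-j}),\quad \beta_j=1-\frac1j .$$

Divide $R^d$ into *shells* $S_0=[-1,1)^d$ and $S_i=2^iS_0\setminus2^{i-1}S_0$, $i\ge1$. Put $s(x)=2^i$ on $S_i$, so that $s(x)^2$ is comparable to $1+|x|^2$. Cut $S_i$ into at most $(4\ell)^d$ half-open cubes of side $2^{i-1}/\ell$, called *cells*. The actions used in $S_i$ are

$$U_i=2^i\big(\ell^{-1}\mathbb Z^r\cap[-\ell,\ell]^r\big).$$

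A state, cell, or shell is *inner* if $s\le j$ on it, and *outer* otherwise. The learner keeps a number $Q(B,u)$, initially zero, for each inner cell $B$ and each of its actions $u$. It sets

$$V(x)=\min_uQ(B,u)\ \text{ for $x$ in an inner cell } B,\qquad V(x)=Ks(x)^2\ \text{ for outer } x.$$

The stage consists of $\nu_j$ *epochs*, where $\nu_j$ is uniform on $\{2^j,\dots,2^{j+1}-1\}$ and independent of everything else. An epoch is of one of two kinds, according to the state $x$ at which it begins. In both, $x'$ denotes the state at which it ends.

*Inner epoch.* Suppose $x$ lies in an inner cell $B$. The epoch lasts one step. With probability $j^{-3}$ the learner explores, choosing $u$ uniformly from the actions of $B$. Otherwise $u$ minimizes $Q(B,\cdot)$. It then updates

$$Q(B,u)\leftarrow Q(B,u)+a\big(Y-Q(B,u)\big),\qquad Y=k(x,u)+\beta_jV(x').\tag{1}$$

This is the iteration of [3] with the indicator of a cell as the kernel.

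*Outer epoch.* Suppose $x$ lies in an outer shell $S_i$. An *option* for $S_i$ assigns an action of $U_{i'}$ to each cell of each shell $S_{i'}$ with $|i'-i|\le\ell$. If $S_i$ holds no option, one is drawn uniformly at random. The option is followed for $\ell$ steps, or until the state leaves these shells if that happens sooner. Its score is

$$Y=(\text{cost incurred in the epoch})+K^2s(x')^2.$$

If the mean of $Y^\theta$ over all uses of this option since it was drawn now exceeds $(K4^i/2)^\theta$, the option is discarded and the epoch is called *fatal*. Otherwise $S_i$ keeps it.

To learn the Q-function for a fixed discount factor $\beta\in(0,1)$, the learner keeps a second table $\hat Q$, which does not influence the actions. It starts each stage at zero and is updated in inner epochs by (1), with $\beta$ and $\hat V$ in place of $\beta_j$ and $V$. Here $\hat V=\min_u\hat Q$ on inner cells and $\hat V=0$ elsewhere.

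Within a stage, number the epochs $e=0,1,\dots$. Let $x_e,Q_e,V_e$ be the state and tables at the start of epoch $e$, and put $v_e=V_e(x_e)$. Let $u_e$ be the first action of the epoch, $k_e$ its total cost, and $Y_e$ its value of $Y$. The discarding rule gives, for every $n$,

$$\sum_{e<n,\ e\text{ outer}}\big(Y_e^t-(v_e/2)^t\big)\le\sum_{e<n,\ e\text{ fatal}}Y_e^t,\qquad t\in\{1,\theta\}.\tag{2}$$

Indeed, the nonfatal uses of each option contribute at most zero to the left side. This is the rule itself for $t=\theta$, and follows by Jensen's inequality for $t=1$.

In the analysis, each stage is continued for $2^{j+1}$ epochs with independent noise, and only the first $\nu_j$ are kept. This does not change the law of the process. Constants $C,c>0$ may change from line to line but never depend on $j$. "Eventually" means almost surely for all large $j$. Note that $\exp(C\ell^m)=j^{o(1)}$ for fixed $C$ and $m$.

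We use two standard inequalities. For martingale differences $D_m$ and $1<q\le2$, Burkholder's inequality [4] gives

$$E\sup_n\Big|\sum_{m\le n}D_m\Big|^q\le C_q\sum_mE|D_m|^q.\tag{3}$$

For $0\le\omega_1\le\dots\le\omega_n$, summation by parts gives

$$\Big|\sum_{m\le n}\omega_mD_m\Big|\le2\omega_n\max_{n'\le n}\Big|\sum_{m\le n'}D_m\Big|.\tag{4}$$

## 3. THE CONTROL PROCESS

Write $Pg(z)=Eg(f(z,\xi_1))$ and, for $0<\beta\le1$,

$$T_\beta g(x)=\inf_u\big(k(x,u)+\beta Pg(x,u)\big),\qquad T=T_1.$$

Let $\mathcal C$ consist of the continuous functions on $R^d$ that are bounded below and grow at most quadratically. For $g\in\mathcal C$, (A1) makes $Pg$ continuous. By (A2), the infimum is attained, the minimizers are locally bounded, and $T_\beta g\in\mathcal C$. By dynamic programming [8], $T_\beta^ng$ is the least expected $n$-step discounted cost with terminal cost $\beta^ng(X_n)$, and an optimal control exists. In particular $J_n=T^n0$.

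As in [3], call a probability measure $\mu(dx,du)=\mu_0(dx)\pi(x,du)$ an *ergodic occupation measure* if $\int P\phi\,d\mu=\int\phi\,d\mu_0$ for all bounded continuous $\phi$. This says that $\mu_0$ is invariant under the Markov control $\pi$. The next two lemmas are of a standard kind.

LEMMA 3.1: *Under any control, $\liminf_n n^{-1}\sum_{m<n}k(X_m,Z_m)\ge\rho_*$ a.s.*

PROOF: By the martingale strong law, almost surely

$$n^{-1}\sum_{m<n}\big(\phi(X_{m+1})-P\phi(X_m,Z_m)\big)\to0$$

for all $\phi$ in a countable family of bounded continuous functions that separates probability measures. Fix such a path on which the lower limit is finite. Along a subsequence attaining it, the empirical measures of $(X_m,Z_m)$ are tight by (A2). Any limit point $\mu$ is an ergodic occupation measure, and $\int k\,d\mu$ is at most the lower limit. Using $\pi$ from the initial law $\mu_0$ shows that $\int J_n\,d\mu_0\le n\int k\,d\mu$. Fatou's lemma gives $\rho_*\le\int k\,d\mu$. ■

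LEMMA 3.2: *Under* (A4), $\rho_*=\rho^*$.

PROOF: Fix $x^\circ$. Average the laws of $(X_m,Z_m)$, $m<n$, under an optimal $n$-step control from $x^\circ$. A suitable subsequence of these averages converges to an ergodic occupation measure $\mu$ with $\int k\,d\mu\le\rho(x^\circ)$.

Under $\pi$, the chain has a positive transition density. Hence $\mu_0$ is equivalent to Lebesgue measure and the stationary chain is ergodic. By Hopf's ergodic theorem [11], the expected average cost of $\pi$ from $y$ converges to $\int k\,d\mu$ for a.e. $y$. Thus $\limsup_nJ_n(y)/n\le\rho(x^\circ)$ a.e.

For any $x$, we have $J_{n+1}(x)\le k(x,0)+PJ_n(x,0)$. The reverse Fatou lemma, justified by (A3), now gives $\rho(x)\le\rho(x^\circ)$. ■

## 4. AN ASSOCIATED LYAPUNOV FUNCTION

The functions constructed here enter only the analysis.

LEMMA 4.1: *There are $H\in\mathcal C$ with $cs^2\le H\le Cs^2$, and constants $\gamma<1$, $s_0$, and $1<\alpha<\min(2,p/2)$, with the following property. For large $j$, every cell $B$ on which $s\ge s_0$ has an action $u_B$, called safe, such that for all $x,x'\in B$,*

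$$k(x,u_B)+PH(x,u_B)\le\gamma H(x'),\qquad P(H^\alpha)(x,u_B)\le\gamma H(x')^\alpha.\tag{5}$$

PROOF: Let $\bar J_n$ be the $n$-step value for the cost $\bar k(z)=2c_1(1+|z|^2)$. By (A2), it also satisfies (A3).

If $g\ge0$ and $\sqrt g$ is Lipschitz, then $\sqrt{Pg(z)}=\|\sqrt g(f(z,\xi_1))\|_2$ is Lipschitz by (A1). So are $\sqrt{\bar k+Pg}$ and its infimum over $u$. By induction, each $\sqrt{\bar J_n}$ is Lipschitz.

Under an optimal $n$-step control from $x$, some time $i<n$ has $E\bar k(X_i,Z_i)\le\bar J_n(x)/n$. Switching at time $i$ to an optimal $(n+1-i)$-step control gives

$$\bar J_{n+1}(x)\le\bar J_n(x)+C(n+1+E|X_i|^2)\le\bar J_n(x)+Cn+C|x|^2/n,$$

with $C$ independent of $n$. Fix $n$ so that $C/n\le c_1/2$, and put $H=\bar J_n$. Then $cs^2\le H\le Cs^2$.

Let $g=\bar k/2+PH$, which dominates $k+PH$. A minimizer $u$ of $(\bar k+PH)(x,\cdot)$ satisfies $|u|\le Cs(x)$ and

$$g(x,u)\le H(x)-c_1|x|^2/2+C.$$

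The right side is at most $\gamma_0H(x)$ when $s(x)\ge s_0$, for suitable $\gamma_0<1$ and $s_0$. Moving $x$ within its cell and rounding $u$ to the action grid changes $\sqrt g$ and $\sqrt H$ by $O(s/\ell)$. For large $j$, this proves the first inequality with a constant $\gamma_1<1$.

The variable $y=H(f(x,u_B,\xi_1))/H(x')$ now satisfies $Ey\le\gamma_1$ and $Ey^{p/2}\le C$. For $\alpha=1+t(p/2-1)$, Hölder's inequality gives $Ey^\alpha\le\gamma_1^{1-t}C^t$. This is less than 1 for small $t>0$. ■

We need a variant of the same averaging argument. For $g\in\mathcal C$, $0<\beta\le1$, and $1\le m\le n$,

$$\min_{n-m\le i<n}T_\beta^ig\le(1+C_g/m)\,T_\beta^n0.\tag{6}$$

To see this, follow an optimal $n$-step control from $x$. Some $i$ in the indicated range has $\beta^iEk(X_i,Z_i)\le T_\beta^n0(x)/m$. Stop there and use $g(y)\le C_gk(y,u)$.

LEMMA 4.2: *For every $b>\rho^*$, there is a continuous $h\ge0$ such that $h-H$ is bounded and $Th<h+b$ everywhere.*

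PROOF: For $\lambda\ge0$, define the monotone operator

$$\Phi_\lambda g(x)=\min\{H(x),\ Tg(x)-b+\lambda(1+|x|^4)\},$$

and let $h_{i,\lambda}=\Phi_\lambda^iH$. These functions belong to $\mathcal C$, lie between $-ib$ and $H$, decrease in $i$, and increase in $\lambda$. For $\lambda>0$, each equals $H$ outside a compact set. By monotone convergence and induction on $i$,

$$h_{i,\lambda}\downarrow h_{i,0}\le T^iH-ib\qquad\text{as }\lambda\downarrow0.$$

Taking $m=\lceil\sqrt n\rceil$ in (6) gives $\liminf_iT^iH(x)/i\le\rho(x)<b$. Hence the increasing open sets $\{h_{i,1/i}<H\}$ cover $R^d$. Choose $i$ so that this set contains the bounded set $\{s<s_0\}$, and let $g=h_{i,1/i}$.

Where $g<H$, we have $g>Th_{i-1,1/i}-b\ge Tg-b$. Where $g=H$, we have $s\ge s_0$, so (5) gives $Tg\le TH<H=g$. Take $h=g+ib$. ■

For $\beta<1$, let $V_\beta^*$ be the optimal discounted cost and $Q^*_\beta=k+\beta PV^*_\beta$. Put $\bar H=H+C_\beta$. If the constant $C_\beta$ is large enough, then for large $j$ every cell $B$ has an action $u$ with

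$$\sup_{x\in B}(k+\beta P\bar H)(x,u)\le\inf_B\bar H-1.\tag{7}$$

One takes $u=u_B$ where $s\ge s_0$, and $u=0$ elsewhere.

LEMMA 4.3: *For $\beta<1$ and $n\ge1$,*
$$T_\beta^n0\le V^*_\beta\le T_\beta^n\bar H\le T_\beta^n0+C\bar H/n.$$

PROOF: The first inequality holds because $k\ge0$. By (7), $T_\beta\bar H\le\bar H$, so $g=T_\beta^n\bar H$ is nonnegative and satisfies $T_\beta g\le g$. It therefore dominates the discounted cost of the control minimizing $k+\beta Pg$. The last inequality follows from (6) with $m=n$, since $T_\beta^i\bar H$ decreases in $i$ and $T_\beta^n0\le\bar H$. ■

## 5. CONVERGENCE OF THE ALGORITHM

This section uses the following estimate for stage $j$:

$$v_0+\sum_{e\text{ fatal}}Y_e=o(2^j)\quad\text{a.s.}\tag{8}$$

It is proved in Section 6, independently of the present section.

The first lemma applies to either table. In it, $Q,V,\beta$ stand for $Q,V,\beta_j$ or for $\hat Q,\hat V,\beta$. For large $j$, a table has at most $j^{1/4}$ entries.

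LEMMA 5.1: *Fix $\eta>0$. Suppose that for each large $j$, a nonrandom function $\bar V\ge0$ is at most $j^3$ on inner states and at least $V$ on outer states. Suppose also that every inner cell $B$ has an action $u$ with*

$$\sup_{x\in B}(k+\beta P\bar V)(x,u)\le\inf_B\bar V-\eta.\tag{9}$$

*Then eventually $V_e\le\bar V$ throughout the stage. Moreover, eventually every entry $(B,u)$ and every epoch $e$ satisfy*

$$\Big|Q_e(B,u)-\sum_{t=1}^ma(1-a)^{m-t}(k+\beta PV_{e_t})(x_{e_t},u)\Big|\le\frac1j,\tag{10}$$

*where $e_1<\dots<e_m$ are the epochs before $e$ in which the entry was updated.*

PROOF: Put $\tilde V_e=\min(V_e,\bar V)$, so that $0\le\tilde V_e\le j^3+Ks^2$. For a given entry, let

$$D_e=\tilde V_e(x_{e+1})-P\tilde V_e(x_e,u_e)$$

if epoch $e$ updates it, and $D_e=0$ otherwise. These are martingale differences. In an inner epoch $|(x_e,u_e)|\le C\ell j$, so (A1) gives $\|D_e\|_\alpha\le Cj^3$. By (3) and (4),

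$$E\max_m\Big|\sum_{t\le m}a(1-a)^{m-t}D_{e_t}\Big|\le Caj^32^{j/\alpha}\le Cj^72^{-j(1-1/\alpha)}.$$

By Markov's inequality and the Borel–Cantelli lemma, these maxima are eventually at most $1/j$ for all entries.

Now use induction on $e$. We have $V_0\le\bar V$. Suppose $V_{e'}\le\bar V$ for all $e'<e$, so that $\tilde V_{e'}=V_{e'}$. Since $Q_e(B,u)=\sum_ta(1-a)^{m-t}Y_{e_t}$, inequality (10) follows. The weights sum to at most 1 and the terms are nonnegative. For the action in (9), therefore, $Q_e(B,u)\le\inf_B\bar V-\eta+1/j$. Hence $V_e\le\bar V$ once $j\ge1/\eta$. ■

THEOREM 5.1: *Under* (A1)–(A3), *from any initial state, the algorithm satisfies*

$$\limsup_{n\to\infty}\frac1n\sum_{m<n}k(X_m,Z_m)\le\rho^*\quad\text{a.s.}$$

*If $\rho(\cdot)$ is constant, in particular under* (A4), *the average converges a.s. to $\rho^*$. In that case no control achieves a smaller lower limit with positive probability.*

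PROOF: Fix $b>\rho^*$ and take $h$ from Lemma 4.2. We apply Lemma 5.1 to

$$\bar V=h+\lambda H^\alpha+bj,\qquad \lambda=K^{3/2}j^{2-2\alpha}.$$

Note that $\lambda\to0$. For large $j$, we have $\bar V\ge cK^{3/2}s^2\ge Ks^2$ on outer states, and $\bar V\le K^2s^2+bj\le j^3$ on inner states. Also

$$k+\beta_jP\bar V\le k+Ph+\lambda P(H^\alpha)+bj-b.$$

Choose $s_1\ge s_0$ so that $(1-\gamma)H\ge2\sup|h-H|+1$ where $s\ge s_1$. On such cells, the safe action gives (9) with $\eta=1$.

On the compact closure of $\{s<s_1\}$, the function $h+b-Th$ has a positive minimum, and the minimizing actions are bounded. There the cell diameters and the action mesh tend to zero, while the range of actions grows without bound. Since $h$ and $k+Ph$ are continuous, $P(H^\alpha)$ is locally bounded, and $\lambda\to0$, condition (9) holds on these cells too, with a fixed $\eta>0$. Thus eventually

$$V_e\le K^2s^2+bj\quad\text{everywhere, for all }e.\tag{11}$$

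By (10), all entries are then at most $CK^2\ell^2j^2\le j^{9/4}$.

Put $\delta_e=k_e+\beta_jv_{e+1}-\beta_jv_e$. Over any initial segment of the stage, telescoping gives

$$\sum k_e\le v_0+\sum\delta_e.\tag{12}$$

In an outer epoch $v_e\ge Kj^2$, so (11) gives

$$\delta_e\le Y_e+bj-\beta_jv_e\le Y_e-v_e/2.$$

By (2) and (8), the outer epochs and $v_0$ together contribute at most $o(2^j)$ to (12).

In an inner epoch, the update raises one entry by at most $aY_e$. Let $q_e$ be the value of that entry before the update. Then

$$\delta_e\le(Y_e-q_e)+aY_e+(q_e-v_e)+v_e/j.$$

We sum the four terms separately.

1. The first telescopes entry by entry, by (1). Its sum is at most $j^{1/4}j^{9/4}/a=o(2^j)$.
2. Consequently $a\sum Y_e\le j^{5/2}+a2^{j+1}j^{9/4}=o(2^j)$.
3. The third is at most $j^{9/4}$ and vanishes unless the learner explores. By Chebyshev's inequality, there are eventually at most $2^jj^{-5/2}$ explorations. Its sum is $o(2^j)$.
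4. By (11) and (A2), the fourth is at most $b+(CK^2/j)k_e$.

Since $K^2/j\to0$, we obtain, uniformly over initial segments of stage $j$,

$$\sum k_e\le b\cdot(\text{number of inner epochs in the segment})+o(2^j).\tag{13}$$

If time $n$ falls in stage $j\ge2$, then $n\ge2^{j-1}$. Complete the current epoch and sum (13) over the stages. The finitely many early stages have finite cost, so $\sum_{m<n}k(X_m,Z_m)\le bn+o(n)$. Let $b\downarrow\rho^*$ along a sequence. The remaining assertions follow from Lemmas 3.1 and 3.2. ■

For inner $x$, let $\hat Q^{(j)}(x,u)$ be the entry of the second table at the end of stage $j$, for the cell of $x$ and an action nearest to $u$.

THEOREM 5.2: *Under* (A1)–(A4), *for each $\beta\in(0,1)$, almost surely $\hat Q^{(j)}\to Q^*_\beta$ uniformly on compact subsets of $R^d\times R^r$.*

PROOF: We first show that the trajectory samples every entry often enough. Fix a compact $A\subset R^d$ and $0\le t<t'\le1$. Consider the window of epochs between $t2^j$ and $t'2^j$. By (13), eventually at least half of them cost at most a fixed constant. These epochs are inner, and their pairs $(x_e,u_e)$ lie in a fixed compact set.

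By (A4), the epoch following any one of them updates a given entry, whose cell meets $A$, with conditional probability at least $cj^{-3}\ell^{-d-2r}$. By (3) with $q=2$, the number of updates in the window differs from the sum of the conditional probabilities by more than $2^{2j/3}$ with probability at most $C2^{-j/3}$. So eventually every such entry is updated at least $2^jj^{-7/2}$ times in the window. After the window, the updates made since its beginning carry total weight at least $1-\exp(-\sqrt j)$ in (10).

We claim that for each $i\ge0$,

$$T_\beta^i0-o(1)\le\hat V_e\le T_\beta^i\bar H+o(1),\tag{14}$$

uniformly on compact sets and over epochs $e\ge(1-2^{-i})2^j$. By (7), Lemma 5.1 applies with $\bar V=\bar H$. It gives $0\le\hat V_e\le\bar H$, which is the case $i=0$.

Assume (14) for $i$. By (A1), the variables $\bar H(f(z,\xi_1))$ are uniformly integrable for $z$ in a compact set. We may therefore apply $P$ to (14), locally uniformly in $z$. Use (10) and the window with $t=1-2^{-i}$ and $t'=1-2^{-i-1}$. Since the cells shrink, for $e\ge t'2^j$ we get

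$$k+\beta PT_\beta^i0-o(1)\le\hat Q_e\le k+\beta PT_\beta^i\bar H+o(1),\tag{15}$$

locally uniformly in $(x,u)$.

Every target for the action $u$ is at least $c_0|u|^2$. Hence, at these epochs, $\hat Q_e(B,u)\ge c_0|u|^2/2$ for all actions of all cells meeting $A$. The minimization over $u$ can thus be restricted to a fixed bounded set, and (15) yields (14) for $i+1$.

So (15) holds for every $i$ at the end of the stage. Let $i\to\infty$ and apply Lemma 4.3. ■

## 6. STABILITY OF THE TRAJECTORY

It remains to prove (8). By (2), growth of the state has to be paid for by fatal epochs. We show that a band of shells that happen to draw good options at their first attempt is likely to limit those payments for the rest of the stage.

Put $\kappa=\alpha^{1/3}$ and $G=\exp(\ell^{d+2})$. For an outer shell $S_i$, let $W_i=(K4^i)^\theta$. Throughout, $j$ is large, and in particular $\theta\le\kappa$. All estimates are conditional on the state at the start of the stage and uniform in it.

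The shells used by an option have $s\ge j2^{-\ell}\ge s_0$. Each outer shell therefore has a *safe option*, which assigns the safe action to every cell.

LEMMA 6.1: *For each outer shell $S_i$, the following hold conditionally on the past.*

*(a) An epoch begun in $S_i$ with any option has $\|Y^\theta\|_\kappa\le GW_i$.*

*(b) A newly drawn safe option is ever discarded with probability at most $C/K$.*

*(c) After any stopping time, the expected number of fatal epochs begun in $S_i$ is at most $G$.*

PROOF: (a) By (A1), one step from $x$ leads to a state whose scale $s$ has $L^p$ norm at most $C\ell s(x)$. Hence $\|Y\|_{p/2}\le K^2(C\ell)^{2\ell+3}4^i$. The claim follows because $\theta\kappa\le p/2$.

(b) Count time from the start of an epoch that uses the safe option, and let $t^*\le\ell$ be its length. By (5), $\gamma^{-(t\wedge t^*)}H(X_{t\wedge t^*})^\alpha$ is a supermartingale, and each step costs at most $H(X_t)$. By Minkowski's inequality, the cost of the epoch has $L^\alpha$ norm at most $C4^i$.

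Let $y=H(X_{t^*})/H(X_0)$, so that $E[\gamma^{-t^*}y^\alpha]\le1$. The event $t^*=\ell$ contributes at most $\gamma^\ell$ to $Ey^\alpha$. On an inward exit, $y\le C4^{-\ell}$. On an outward exit, $y\ge c4^\ell$, and so $y^{\kappa^2}\le y^\alpha(c4^\ell)^{\kappa^2-\alpha}$. Since $\kappa^2<\alpha$, these give $\|y\|_{\kappa^2}\le C\exp(-c\ell)$. As $K$ is a power of $\ell$, it follows that $\|Y\|_{\kappa^2}\le C4^i$.

Let $y_m$ be the value of $(2Y/(K4^i))^\theta$ at the $m$th use of the option, or zero if there is no such use. Its conditional $L^\kappa$ norm is at most $C/K\le1/2$. Let $D_m$ be $y_m$ minus its conditional mean. A discard at the $n$th use requires $n^{-1}\sum_{m\le n}D_m>1/2$. By (4), this implies $\sup_n|\sum_{m\le n}D_m/m|>1/4$. By (3), that event has probability at most $CK^{-\kappa}\sum_mm^{-\kappa}\le C/K$.

(c) The number of options is $\exp(O(\ell^{d+1}\log\ell))\le G/3$. By (b), each new option is never discarded with conditional probability at least $3/(2G)$. Allowing for the option currently held, the expectation is at most $1+2G/3\le G$. ■

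Put $w_e=v_e^\theta$ if $x_e$ is outer, and $w_e=0$ otherwise. Let $\tau$ be the first $n$ for which

$$\sum_{e<n,\ e\text{ inner}}w_{e+1}>j^52^j,$$

or $2^{j+1}$ if that is smaller. After an inner epoch, the conditional mean of $w_{e+1}$ is at most $C(K\ell^2j^2)^\theta\le j^3/2$. Thus $\Pr(\tau<2^{j+1})\le j^{-2}$.

Define the nondecreasing process

$$M_n=w_0+j^52^j+\sum_{e<n\wedge\tau,\ e\text{ fatal}}Y_e^\theta.$$

For an outer epoch, $w_{e+1}\le Y_e^\theta$. For $n<\tau$, inequality (2) therefore gives $\sum_{e\le n}w_e\le M_n+\frac12\sum_{e<n}w_e$. Hence

$$\sum_{e\le n}w_e\le2M_n,\qquad n<\tau.\tag{16}$$

LEMMA 6.2: *With probability at least $1-j^{-2}$, we have $M_\infty\le2^{j^{2/3}}(w_0+2^j)$.*

PROOF: Let $\Lambda=G^{4\kappa/(\kappa-1)}$. Define $\sigma_0=0$, and let $\sigma_{m+1}$ be the first $n$ with $M_n>\Lambda M_{\sigma_m}$, or $\infty$ if there is none. Every finite $\sigma_m$ is at most $\tau$.

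Condition on the history at a finite $\sigma=\sigma_m$. Write $M=M_\sigma$ and $\sigma'=\sigma_{m+1}$, and call the epochs $\sigma\le e<\sigma'\wedge\tau$ a *trial*. Call an outer shell *low* if $W_i\le2M$, and *high* if $2M<W_i\le2\Lambda M$. By (16):

* every outer epoch before $\sigma$ began in a low shell;
* every outer epoch of the trial begins in a low or a high shell;
* at most $2\Lambda M/W_i$ epochs of the trial begin in $S_i$.

Whether an epoch belongs to the trial is known at its start. Bounding a maximum of $\kappa$th powers by their sum, we see from Lemma 6.1(a) that the largest $Y_e^\theta$ among trial epochs begun in $S_i$ has mean at most $GW_i(2\Lambda M/W_i)^{1/\kappa}$.

Let $\Delta_i$ be the contribution of these epochs to $M_{\sigma'}-M$. It is at most that largest value times the number of fatal epochs. Lemma 6.1(c) and the Cauchy–Schwarz inequality give

$$E\sqrt{\Delta_i}\le G\big(W_i^{1-1/\kappa}(2\Lambda M)^{1/\kappa}\big)^{1/2}.$$

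The $W_i$ grow geometrically, and the square root is subadditive. Since $\Lambda^{1-1/\kappa}=G^4$, summation yields

$$E\Big(\sum_{i\text{ low}}\Delta_i\Big)^{1/2}\le\frac CG\sqrt{\Lambda M},\qquad E\sqrt{M_{\sigma'}-M}\le CG\sqrt{\Lambda M}.\tag{17}$$

As $G\sqrt\Lambda=j^{o(1)}$, the second bound implies

$$\Pr(M_{\sigma'}>j^8M)\le j^{-3}.\tag{18}$$

We may suppose that the first option of each shell is drawn in advance and revealed at its first use. There are $O(\ell^{d+2})$ high shells, and none of their options has been revealed before epoch $\sigma$. Let $\Omega$ be the event that all their first options are safe. Then

$$\Pr(\Omega)\ge\exp(-C\ell^{2d+4})\ge2j^{-1/4}.$$

Conditioning on $\Omega$ changes neither the law of the noise nor that of the draws in low shells. So Lemma 6.1(b) and the first bound of (17) remain valid given $\Omega$. Given $\Omega$, the probability that some high shell discards its option is at most $C\ell^{d+2}/K=C/\ell$. The probability that $\sum_{i\text{ low}}\Delta_i>(\Lambda-1)M$ is at most $C/G$.

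If neither event occurs, then $M_{\sigma'}\le\Lambda M$, which means that $\sigma'=\infty$. Consequently

$$\Pr(\sigma'=\infty)\ge j^{-1/4}.\tag{19}$$

Apply (18) and (19) to the first $\lceil\sqrt j\rceil$ trials. Outside an event of probability at most $\exp(-j^{1/4})+2j^{-5/2}$, one of them has $\sigma'=\infty$ and each multiplies $M$ by at most $j^8$. Then $M_\infty\le j^{8\lceil\sqrt j\rceil}M_0$, which proves the claim for large $j$. ■

LEMMA 6.3: *Estimate* (8) *holds.*

PROOF: By the Borel–Cantelli lemma, eventually $\tau=2^{j+1}$ and the bound of Lemma 6.2 holds. We must check that the factors $2^{j^{2/3}}$ do not accumulate from stage to stage. This is the purpose of the random stage length.

By (16) and the independence of $\nu_j$, the event that $\tau=2^{j+1}$ and $w_{\nu_j}>2j^22^{-j}M_\infty$ has probability at most $j^{-2}$. Let $\bar s_j$ be the value of $s$ at the start of stage $j$. Eventually, either $\bar s_{j+1}\le j$ or

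$$\bar s_{j+1}^{\,2\theta}\le2j^22^{j^{2/3}}\big(1+2^{-j}\bar s_j^{\,2\theta}\big).$$

In both cases $\bar s_{j+1}\le\max(2^{j^{2/3}},\bar s_j/2)$ for large $j$. Hence eventually $\bar s_j\le2^{j^{2/3}}$. It follows that $v_0=o(2^j)$, and that eventually

$$M_\infty\le2^{j+1+j^{2/3}}.$$

By (16), all outer epochs then begin in shells with $i\le j$. By Lemma 6.1(c), these shells have more than $j^4$ fatal epochs with probability at most $(j+1)G/j^4$, which is summable. Each fatal epoch has $Y_e\le M_\infty^{1/\theta}$. Since $1/\theta=1-1/(\ell+1)$, eventually

$$\sum_{e\text{ fatal}}Y_e\le j^4\,2^{\,j-j/(\ell+1)+1+j^{2/3}}=o(2^j).\qquad■$$

## 7. LIMITS OF LEARNING

Let $d=r=1$, and let $\omega=(\omega_m)_{m\ge0}$ be a sequence of signs. Let $E_\omega$ be the graph of the feedback that equals $0$ for $|x|<1$ and $\omega_m2^m$ for $2^m\le|x|<2^{m+1}$. Consider

$$X_{n+1}=F_\omega(X_n,Z_n)+\xi_{n+1},\qquad F_\omega(x,u)=\min\{8|x|,\ 64\operatorname{dist}((x,u),E_\omega)\},$$

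with $X_0=2$ and $k=1+x^2+u^2$. The map $F_\omega$ is Lipschitz and vanishes on $E_\omega$. If $E\xi_1^2<\infty$, then (A2) and (A3) hold. The inequalities of (A1) hold for every $p\ge2$ with $E|\xi_1|^p<\infty$.

A *controller* is any rule for choosing actions from past observations and independent random numbers.

THEOREM 7.1: *(a) Let $\xi_n=0$. For every controller, there is an $\omega$ with $EX_n^2\ge32^n$ for all $n$. If the controller is not randomized, there is an $\omega$ with $X_n\ge8^n$ for all $n$.*

*(b) There is a noise law with $E\xi_1^2<\infty$ such that, for every controller and almost every $\omega$ under fair coin tossing,*

$$\limsup_n\frac1n\sum_{m<n}k(X_m,Z_m)=\infty\quad\text{a.s.}$$

PROOF: Say that $(x,u)$ *probes level $m$* if its distance from the set $\{2^m\le|x'|<2^{m+1},\ |u'|=2^m\}$ is less than $|x|/8$. This implies

$$\tfrac89\,2^m<|x|<\tfrac{16}7\,2^m,\qquad \tfrac57\,2^m<|u|<\tfrac97\,2^m.$$

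Thus a step probes at most one level, and its outcome depends on $\omega$ only through that level. From $x\in[2^i,2^{i+1})$, only levels $i-1,i,i+1$ can be probed. For $x\ge2$, we have $F_\omega(x,u)=8x$ unless some level $m$ is probed and $u$ has the sign $\omega_m$.

(a) We choose $\omega_{3n}=\omega_{3n+1}=\omega_{3n+2}$ inductively. Let $\Omega_n$ be the event that $\omega_{3t}Z_t\le0$ for all $t<n$. On it, $X_t=2^{3t+1}$ for $t\le n$. Its probability and the conditional law of $Z_n$ depend only on signs already chosen. Choose the next sign so that $\Pr(\Omega_{n+1}\mid\Omega_n)\ge1/2$. Then $EX_n^2\ge2^{-n}64^n$. Without randomization, these conditional probabilities equal 1.

(b) Let $\xi_1=2^{m^2+1}$ with probability $m^{-2}4^{-m^2}$ for $m\ge1$, and $\xi_1=0$ otherwise. Then $E\xi_1^2<\infty$. Take the signs independent and fair. Given the history, the signs of levels not yet probed remain so.

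For $m\ge2$, let $\sigma_m$ be the first time at which the state is at least $2^{m^2+1}$ or a level at least $m^2$ is probed. Then $X_{\sigma_m}\ge2^{m^2-1}$, and any level probed at this time is new. With conditional probability at least $1/2$, the state is therefore multiplied by at least 8. If it is, any level probed at the next step is again new, and so on.

It follows that the event

$$\Omega'_m=\{X_n\ge m^32^{m^2-1}\text{ for some }n\le\sigma_m+\lceil\log_2m\rceil\}$$

has probability at least $1/(2m)$, given the history through the action at $\sigma_m$. This event is determined by time $\sigma_{m+1}$, because $X_{\sigma_{m+1}}$ exceeds the indicated threshold. By the conditional Borel–Cantelli lemma, infinitely many $\Omega'_m$ occur.

The noise takes the value $2^{m^2+1}$ within $m^34^{m^2}$ steps, except with probability at most $\exp(-m)$. So a.s. $\sigma_m\le m^34^{m^2}$ for all large $m$. On $\Omega'_m$, the average cost then reaches $cm^3$. Fubini's theorem completes the proof. ■

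## 8. CONCLUDING REMARKS

Under (A1)–(A4), ignorance of the system costs nothing in the long-run average, and the recurrence that Q-learning needs can be generated by the learner. The following points remain.

1. The theorems are asymptotic, and the stage from which the estimates apply is extremely large. Theorem 7.1(a) shows that severe transients are unavoidable over the whole class. Useful finite-time bounds will require further structure.
2. When $\rho(\cdot)$ is not constant, we prove the bound $\rho^*$, which may exceed $\rho(X_0)$. The algorithm makes no attempt to avoid irreversible moves.
3. Systems with bounded increments, such as queueing networks, do not satisfy (A3), because they cannot drain at a geometric rate. Options whose duration grows with the state may offer a way to treat them.
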